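# The Price of Pod-centric Logical Topology Design for OCS-based GPU Clusters

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a GPU cluster whose Pods are joined by optical circuit switches (OCSes), circuits chosen only from the demand between Pods can force the traffic of one leaf through too few spines. Han et al. call this routing polarization. They remove it with a leaf-centric algorithm that reads the entire leaf-level requirement, but they do not bound how well a Pod-centric design could do.

We determine the worst-case loss of the best Pod-centric design up to constant factors. Its price $\rho$ is the factor by which leaf load must be reduced so that circuits chosen from Pod-level demand alone, spare circuits included, carry every consistent requirement on disjoint direct paths. Suppose that each leaf–spine pair has a fixed number of links, the spine radix $S$ is large, and the leaf radix is between linear and polynomial in $S$. For $P\ge4$ Pods of $G$ GPUs each, we prove

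$$\rho-1=\Theta\Big(\min\Big\{\sqrt{P/S},\ S^{2P/G},\ \frac{\ln S}{\ln\ln S}\Big\}\Big).$$

In particular, leaf-level information is asymptotically unnecessary exactly when $P=o(S)$. For the largest clusters, $\rho=(2+o(1))\ln S/\ln\ln S$. The designs run in polynomial time, and one of them uses a random table that is drawn once.

## I. Introduction

An OCS-based GPU cluster has three tiers. Servers attach to leaf switches, leaves and spine switches form a Pod, and optical circuits join spines of different Pods. The set of circuits is the *logical topology*. Systems such as Jupiter and Gemini compute it from the demand between Pods [2], [3]. This is convenient: the input is small, and moving a job inside its Pod requires no optical reconfiguration.

Han et al. [1] identified a weakness of this *Pod-centric* paradigm. The circuits that one leaf needs may all end on the same few spines, so that its links to those spines are overloaded. Their *leaf-centric* algorithm avoids this **routing polarization** at full load when each leaf has $\tau=2$ links to each spine. For $\tau=1$, which doubles the size of a Pod, they guarantee half load.

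Their examples and simulations show that particular Pod-centric designs polarize. A better design could build spare circuits and place them so that every distribution of the demand over the leaves remains routable. Whether leaf-level information is really needed therefore depends on the best possible Pod-centric design. We determine its performance for every number $P\ge4$ of Pods, under the assumptions on $\tau$ and the radices stated in the abstract. The contributions are as follows.

- **A tight formula.** The price tends to one when $P=o(S)$ and is a constant greater than one when $S\le P\le G/\ln S$. It then grows as $S^{2P/G}$ until it levels off at $(2+o(1))\ln S/\ln\ln S$.
- **A design for few Pods.** An explicit topology, identical on all spines, supports load $1-O(\sqrt{P/S})$, even for $\tau=1$. It relies on letting circuits stay idle in one or both directions. The proof is an edge-coloring theorem that balances an arbitrary partition of the edges, with an optimal trade-off between extra colors and imbalance.
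- **A design for many Pods.** A fixed random family of spine lists gives the optimal price up to a constant factor, and the optimal leading constant for the largest clusters.
- **Matching lower bounds.** They hold for every Pod-centric design, whatever its running time.

## II. Background and Motivation

### A. The cluster architecture

We use the architecture of [1], writing $K$ for $K_{\rm leaf}$ and $S$ for $K_{\rm spine}$. A leaf has $K$ GPU-facing and $K$ spine-facing ports. A spine has $S$ leaf-facing and $S$ OCS-facing ports. Inside a Pod, every leaf has $\tau$ duplex links to every spine. A Pod thus has

$$m=S/\tau\ \text{ leaves},\qquad H=K/\tau\ \text{ spines},\qquad G=mK=SH\ \text{ GPUs},$$

and $G$ OCS-facing ports. A *circuit* is a duplex link between the $h$-th spines of two Pods, for some $h$. As in [1], the output of a design is the logical topology. Realizing it on individual OCSes is a separate problem, treated in [4].

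### B. Basic concepts

- A **requirement of degree $\Delta$** is a symmetric nonnegative integer matrix $L$ indexed by leaves. It vanishes inside Pods and has row sums at most $\Delta$. Each of the $L_{ab}$ links required between $a$ and $b$ is a *unit*. A unit has two *ends* and consists of two *demands*, one in each direction.
- The **aggregate** of $L$ is the matrix $D_{ij}=\sum_{a\in i,\,b\in j}L_{ab}$ indexed by Pods. Given $D$, any assignment of the ends in each Pod to its leaves, with at most $\Delta$ per leaf, is a requirement of degree $\Delta$ with aggregate $D$.
- A **logical topology** consists of nonnegative integers $C_{ijh}$, the number of circuits between the $h$-th spines of distinct Pods $i$ and $j$, with

$$C_{ijh}=C_{jih},\qquad \sum_j C_{ijh}\le S. \tag{1}$$

### C. A model for Pod-centric design

A logical topology $C$ *carries* $L$ if there are nonnegative integers $L_{abh}$ such that

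$$\sum_hL_{abh}=L_{ab},\qquad \sum_bL_{abh}\le\tau,\qquad \sum_aL_{abh}\le\tau,\qquad \sum_{a\in i,\,b\in j}L_{abh}\le C_{ijh}. \tag{2}$$

Each demand then has its own leaf–spine–spine–leaf path, and no link is overloaded. These are the constraints of [1], except that the last one is an inequality. A circuit may be idle in either direction, while (1) keeps all circuits duplex.

A **Pod-centric design of degree $\Delta$** is a map $D\mapsto C(D)$ such that $C(D)$ carries *every* requirement of degree $\Delta$ with aggregate $D$. The routing may depend on $L$, but the circuits may not. Let $\Delta^*\le K$ be the largest degree of such a design. Putting all circuits on one spine shows that $\Delta^*\ge\tau$. The **price** is

$$\rho=K/\Delta^*.$$

For $\tau=2$, the leaf-centric algorithm of [1] supports degree $K$, so $\rho$ is exactly the ratio between the two paradigms.

**Theorem II.1.** *Fix an integer $\tau\ge1$ and a real $\gamma\ge1$. Let $S$ be sufficiently large, $S/\gamma\le K\le S^\gamma$, and $P\ge4$. Then, with constants depending only on $\tau$ and $\gamma$,*

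$$\rho-1=\Theta(\Phi),\qquad \Phi=\min\Big\{\sqrt{P/S},\ S^{2P/G},\ \frac{\ln S}{\ln\ln S}\Big\}.$$

*If moreover $P\ge G\ln\ln S/\ln S$, then $\rho=(2+o(1))\ln S/\ln\ln S$ as $S\to\infty$.*

The proof is completed in Section IV-C. Throughout, we write

$$x=\frac{P\ln S}{G},\qquad \Psi=\min\Big\{e^{2x},\frac{\ln S}{\ln\ln S}\Big\},\qquad\text{so that}\quad \Phi=\min\{\sqrt{P/S},\Psi\}.$$

**Why spare circuits matter.** Suppose that a design builds exactly $D_{ij}$ circuits for each pair, and that $P>m\Delta$. Request one unit between every two of $m\Delta+1$ Pods. Some spine of the first Pod has at least $m\Delta/H$ circuits, and up to $\Delta$ of the corresponding units can be placed on one leaf. Hence $\Delta\le\max\{\tau,K/m\}$. Such a design loses a factor linear in $S$, whereas the optimal loss is less than logarithmic.

### D. Mathematical preliminaries

We use three known results. The first also follows from the two matrix decomposition theorems used in [1].

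**Lemma II.2 (Petersen [5]).** *The edges of a loopless multigraph of maximum degree at most $2n$ can be labeled from $\{1,\dots,n\}$, in polynomial time, so that each label occurs at most twice at each vertex.*

The next two results concern *items*, each with a finite set of *options* that use *resources*.

**Lemma II.3 (Beck–Fiala [6]; Karp et al. [7]).** *Suppose that each option puts nonnegative integer loads of total at most $s$ on the resources. In polynomial time one can choose an option for each item so that the load of every resource exceeds its expectation under uniformly random choices by at most $s$.*

*Proof.* Maintain weights $y_o\in[0,1]$ that sum to one over the options of each item, starting with uniform weights. Let $F$ be the set of options of fractional weight, and let $f$ be the number of items that own them. The *risk* of resource $v$ is $\sum_{o\in F}a_{vo}(1-y_o)$, where $a_{vo}$ is the load that $o$ puts on $v$. Release a resource permanently once its risk is at most $s$.

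The risks sum to at most $s(|F|-f)$. So, while $F\ne\emptyset$, fewer than $|F|-f$ resources are unreleased. Fix the integral weights, the item sums and the weighted loads of the unreleased resources, and pass to a vertex of the resulting polytope. It has fewer than $|F|$ fractional weights, so the process terminates. A resource keeps its expected load until its release, and afterwards gains at most its risk. ∎

**Theorem II.4 (Haxell [8]; Annamalai [9, Theorem 1.3]).** *Suppose that each option is a set of three resources. Assume that, for every nonempty set $I$ of items, every set of resources meeting all options of all items in $I$ has more than $6(|I|-1)$ elements. Then pairwise disjoint options, one for each item, exist and can be found in polynomial time.*

## III. Path to Optimal Pod-centric Designs

It suffices to construct designs for $\tau=1$. Indeed, split each leaf into $\tau$ virtual leaves, each owning one link to every spine. A requirement of degree $\tau\Delta$ becomes one of degree $\Delta$ with the same aggregate. The values of $S$, $H$ and $G$ and the relative load are unchanged. In the constructions below, a Pod therefore has $S$ leaves with $H$ uplinks each.

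The *demand graph* of $L$ is the bipartite multigraph with a sending and a receiving vertex for each leaf, and one edge for each demand. The $D_{ij}$ edges from Pod $i$ to Pod $j$ form a *class*. A solution of (2) is a proper edge coloring by spines in which color $h$ has at most $C_{ijh}$ edges of this class.

### A. A design for few Pods

We look for a coloring that spreads every class almost evenly. Fix $q=2^t\ge8$ and an integer $d\ge q^2$. The input is a bipartite multigraph of maximum degree at most $d$, with an arbitrary partition of its edges into nonempty classes.

**Step 1: Coarse split.** Distribute the edges among $T=\lceil d/(q-3)\rceil$ parts using Lemma II.3. Placing an edge in a part loads three resources: its two endpoints in that part, and its class in that part.

**Step 2: Halving.** For $k=t,t-1,\dots,1$, put $w_k=q\,2^{\lfloor k/2\rfloor}$ and treat all current parts as follows.

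1. In each part, pair the edges at each vertex, leaving at most one unpaired. The pairs link the edges into open and closed trails.
2. Along each trail, mark consecutive disjoint *windows* of $w_k$ edges until fewer than $w_k$ edges remain. Delete one edge from each window, chosen by Lemma II.3. A deleted edge loads its two endpoints and its class, and these resources are shared by all parts.
3. The trails fall into *pieces*. Send the edges of each piece alternately to two halves of its part. Choose between the two alternations by Lemma II.3, with one resource for each class in each half. The halves are the new parts.

**Step 3: Repair.** Give each final part its own color. Color the deleted edges greedily with new colors, keeping the coloring proper and allowing each new color at most $\lceil |E|/d\rceil$ edges of each class $E$.

**Theorem III.1.** *This algorithm produces a proper edge coloring with at most $(1+21/q)d$ colors, in which every color has at most $|E|/d+13q$ edges of every class $E$.*

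*Proof.* **Degrees.** After Step 1, each part has maximum degree at most $d/T+3\le q=2^t$. In Step 2, closed trails have even length because the graph is bipartite. Two paired edges that both survive therefore go to different halves. So round $k$ reduces the degree bound from $2^k$ to $2^{k-1}$, and the $Tq$ final parts are matchings.

**Classes.** After Step 1, a part has at most $|E|/T+3$ edges of $E$. In round $k$, every piece has fewer than $3w_k$ edges. Hence a half receives at most half of its part's edges of $E$, plus $3w_k$. Since $Tq\ge d$, a final part has at most

$$\frac{|E|/T+3}{q}+\sum_{k=1}^t\frac{3w_k}{2^{k-1}}\le\frac{|E|}{d}+\frac3q+12q\le\frac{|E|}{d}+13q$$

edges of $E$. The new colors satisfy this bound by construction.

**Deleted edges.** Round $k$ deletes at most $d/w_k+3$ edges at each vertex and at most $|E|/w_k+3$ edges of $E$. We have $\sum_k1/w_k\le3/q$ and $3t\le2q\le2d/q$. Put $z=5d/q$. The deleted edges then have maximum degree at most $z$, and at most $z\lceil|E|/d\rceil$ of them lie in $E$.

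When one of them is colored, at most $2(z-1)$ new colors are present at its endpoints, and at most $z$ are full for its class. Thus $\lfloor3z\rfloor$ new colors suffice. The total number of colors is at most

$$Tq+3z\le\frac{dq}{q-3}+q+\frac{15d}{q}\le\Big(1+\frac{21}{q}\Big)d.\qquad∎$$

**Remark: The trade-off is optimal.** Take a cycle of length $4\ell$ with every edge repeated $d/2$ times, for even $d$. Divide its edges into four classes by position modulo four. With at most $(1+1/(2\ell))d$ colors, some color must be a perfect matching. That color has $\ell$ edges of a class with $|E|/d=\ell/2$.

**Theorem III.2.** *For every $\tau$ and every $P\ge2$,*

$$\Delta^*/K\ \ge\ 1-56\max\{\sqrt{P/S},\ 2/\sqrt H\}.$$

*Proof.* Let $Q=\min\{\sqrt{S/P},\sqrt H/2\}$. We may assume that $Q>56$ and $\tau=1$. Let $q$ be the power of two in $(Q/2,Q]$, and set

$$d=\Big\lfloor\frac{H}{1+21/q}\Big\rfloor,\qquad \Delta=\Big\lfloor d\Big(1-\frac{13qP}{S}\Big)\Big\rfloor,\qquad C_{ijh}=\Big\lfloor\frac{D_{ij}}{d}\Big\rfloor+13q.$$

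The row sums of $D$ are at most $S\Delta$, so $\sum_jC_{ijh}\le S\Delta/d+13qP\le S$. This verifies (1).

Since $d\ge H/4\ge q^2$ and $\Delta\le d$, Theorem III.1 applies to the demand graph of every requirement of degree $\Delta$ with aggregate $D$. It uses at most $H$ colors and respects the bounds $C_{ijh}$. This verifies (2). Finally,

$$\frac\Delta H\ge1-\frac{21}{q}-\frac{13qP}{S}-\frac2H\ge1-\frac{42+13+1}{Q}.\qquad∎$$

### B. A design for many Pods

When $P$ is much larger than $S$, a Pod pair cannot have a circuit on every spine. We instead give a *bundle* of at most $\beta$ units a list of $r$ circuits to choose from. Let $n,r,\beta,\Delta$ be positive integers with

$$r\ge74\beta,\qquad 2nr\le\Big(1-\frac1{\ln S}\Big)G,\qquad \Delta\le\frac{H}{567}\,S^{-2/(r-37\beta)}, \tag{3}$$

and put $s=\lceil(r-7\beta)/2\rceil$.

**Step 1: Lists.** Before any demand is known, draw lists $\Lambda_1,\dots,\Lambda_n$, each of $r$ independent uniformly random spine indices. Repetitions are allowed.

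**Step 2: Circuits.** The input is an aggregate $D$ with

$$\sum_j\lceil D_{ij}/\beta\rceil\le2n\quad\text{for all } i. \tag{4}$$

Create $\lceil D_{ij}/\beta\rceil$ bundles between Pods $i$ and $j$. By Lemma II.2, label the bundles from $\{1,\dots,n\}$ so that each label occurs at most twice at each Pod. For a bundle with label $p$, build one circuit for each entry of $\Lambda_p$, on the spine named by that entry.

**Step 3: Routing.** Given $L$, distribute the units of each Pod pair among its bundles, at most $\beta$ per bundle. Each demand has $r$ options, one for each circuit of its bundle. An option consists of three directed resources: the uplink, the circuit and the downlink. Choose disjoint options by Theorem II.4.

**Lemma III.3.** *With probability at least $1-r(6/7)^r-He^{-S/(4\ln^2S)}$, the lists have both of the following properties.*

*(a) Every spine occurs at most $S/2$ times in total.*

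*(b) For every set $U$ of at most $7\Delta$ spines, at most $|U|/(14\beta)$ lists have $s$ or more entries in $U$.*

*Proof.* The number of occurrences of a spine is binomial with mean at most $(1-1/\ln S)S/2$. By Bernstein's inequality, it exceeds $S/2$ with probability at most $e^{-S/(4\ln^2S)}$. A union bound handles (a).

For (b), the empty set is harmless. Let $A=14\beta$, fix $1\le u\le7\Delta$, and put $t=\lfloor u/A\rfloor+1$, so that $u<At$. The probability of a violation with $|U|=u$ is at most

$$\binom Hu\binom nt\Big(2^r\Big(\frac uH\Big)^s\Big)^t\le\Big[\Big(\frac{eH}{u}\Big)^{A}\,\frac{enA}{u}\,2^r\Big(\frac uH\Big)^s\Big]^t\le\Big[\frac S2\,e^{A+1}2^r\Big(\frac uH\Big)^{s-A-1}\Big]^t,$$

where we used $nA\le nr\le SH/2$.

By (3), $s-A-1\ge(r-37\beta)/2\ge r/4$ and $u/H\le S^{-2/(r-37\beta)}/81$. Hence $(u/H)^{s-A-1}\le3^{-r}/S$. Also $A+1\le r/4$, so $e^{A+1}2^r\le(18/7)^r$. The last bracket is therefore at most $\frac12(6/7)^r$. Each $t$ arises from at most $r$ values of $u$, so the total probability is at most $r(6/7)^r$. ∎

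**Theorem III.4.** *If (a) and (b) hold and $D$ satisfies (4), then Step 2 produces a logical topology that carries every requirement of degree $\Delta$ with aggregate $D$.*

*Proof.* **Ports.** A Pod uses each list at most twice, so (a) gives (1).

**Routing.** We verify the hypothesis of Theorem II.4. Let $Y$ be a set of resources that meets every option of every demand in $I$. Let $Y_0$ be the set of directed circuits in $Y$. For each vertex $v$ of the demand graph, let $U_v$ be the set of spines whose link with $v$ lies in $Y$. Then $|Y|=|Y_0|+\sum_v|U_v|$.

First consider the demands of $I$ that have at least $7\beta$ of their circuits in $Y_0$. A bundle has at most $\beta$ demands in each direction, so there are at most $|Y_0|/7$ of these.

Any other demand $vv'$ of $I$ has more than $r-7\beta$ list entries in $U_v\cup U_{v'}$. It thus has at least $s$ entries in one of the two sets, and we charge it to the corresponding endpoint.

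- If $|U_v|\le7\Delta$, then by (b) the demands charged to $v$ have at most $|U_v|/(14\beta)$ distinct labels. Each label accounts for at most $2\beta$ demands at $v$.
- If $|U_v|>7\Delta$, we use the fact that $v$ has degree at most $\Delta$.

In both cases $v$ is charged at most $|U_v|/7$ times. Therefore $|Y|\ge7|I|$, and Theorem II.4 applies. ∎

**Corollary III.5.** *Under the assumptions of Theorem II.1, $\rho\le(2+o(1))\ln S/\ln\ln S$ and $\rho=O(\Psi)$.*

*Proof.* In both parameter choices below $r\to\infty$. Since $H\le S^\gamma$, the lists satisfy (a) and (b) with probability $1-o(1)$. Since $H=\Omega(S)$, also $\Delta\to\infty$, so rounding $\Delta$ down costs a factor $1+o(1)$.

For the first bound, fix $\xi>0$ and take

$$\beta=1,\qquad r=\Big\lceil\frac{(2+\xi)\ln S}{\ln\ln S}\Big\rceil,\qquad \Delta=\Big\lfloor\Big(1-\frac2{\ln S}\Big)\frac Hr\Big\rfloor,\qquad n=\Big\lceil\frac{S\Delta}2\Big\rceil.$$

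Every aggregate satisfies (4). For large $S$, the conditions (3) hold because $2nr\le(1-2/\ln S)G+r$ and

$$S^{2/(r-37)}=(\ln S)^{2/(2+\xi)+o(1)}=o(r).$$

Thus $\rho\le(1+o(1))r$, and $\xi$ was arbitrary.

It remains to prove $\rho=O(e^{2x})$ when $x\le\ln\ln S$. Put $y=x+1$ and take

$$r=\Big\lfloor\frac{\ln S}{y}\Big\rfloor,\qquad \beta=\Big\lfloor\frac{r}{74y}\Big\rfloor,\qquad \Delta=\Big\lfloor\frac{He^{-2y-3}}{567}\Big\rfloor.$$

For large $S$ we have $\beta\ge r/(148y)$ and $(\ln S)/r\le y+1/4$. Let $\Gamma=\lfloor P-1+S\Delta/\beta\rfloor$ and $n=\lceil\Gamma/2\rceil$, so that every aggregate satisfies (4). Then

$$2nr\le Pr+148yS\Delta\le\Big(1-\frac1y\Big)G+\frac{G}{2y}\le\Big(1-\frac1{\ln S}\Big)G.$$

Moreover, $r-37\beta\ge r(1-1/(2y))\ge r/(1+1/y)$, so

$$\frac{2\ln S}{r-37\beta}\le2\Big(y+\frac14\Big)\Big(1+\frac1y\Big)\le2y+3.$$

Hence (3) holds, and $\rho\le H/\Delta=O(e^{2x})$. ∎

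**Remark: Routing both directions together.** As in the model of [1], the two demands of a unit may use different spines. For even $\tau$ this freedom is unnecessary. Given a requirement of degree $\tau\Delta$, orient its units along Euler trails, so that each leaf has at most $\tau\Delta/2$ outgoing and at most $\tau\Delta/2$ incoming units. Split each leaf into $\tau/2$ sending and $\tau/2$ receiving vertices of degree at most $\Delta$, each owning one duplex link to every spine. Both constructions apply with one edge per unit, one class per unordered Pod pair, and duplex resources. So for even $\tau$, Theorem II.1 also holds under the additional constraint $L_{abh}=L_{bah}$.

### C. Time complexity

The first topology is given by a formula, and its routing makes $2t+1$ calls to Lemma II.3. The second topology needs one call to Lemma II.2, and its routing needs one call to Theorem II.4. Apart from the initial draw of the lists, all steps are deterministic and polynomial in the number $PG$ of GPUs.

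## IV. Limits of Pod-centric Design

In this section $\tau$ is arbitrary, and a Pod has $m$ leaves.

### A. Few Pods: two requirements with one aggregate

Long cycles force a Pod pair to use the spines unevenly. Leaves dedicated to that pair force it to use them evenly. A Pod-centric design must provide circuits for both cases.

**Theorem IV.1.** *Let $H\ge2$, and let $g$ be an integer with $1\le g\le\min\{P/4,\ m/(9\tau^2)\}$. Then*

$$1-\frac{\Delta^*}{K}\ge\frac1{24\tau}\sqrt{\frac gm}.$$

*Proof.* Put $\Delta=\Delta^*$, $\sigma=K-\Delta$ and

$$k=\Big\lfloor\frac{\sqrt{m/g}}{3\tau}\Big\rfloor\ge1,\qquad \ell=3\tau k,\qquad \mu=\lfloor H/2\rfloor.$$

Then $\ell\le\sqrt{m/g}$ and $g\ell\le m$. If $\ell\sigma>H/16$, then $\sigma/K>1/(16\tau\ell)$ and we are done. So assume $\ell\sigma\le H/16$. It follows that $\mu\le\Delta$. Also $k\Delta\le\ell H/3\le\ell\mu$.

**The aggregate.** Select distinct Pods $A_u,A'_u,B_v,B'_v$ for $1\le u,v\le g$. For each pair $(u,v)$, take $\ell$ unused leaves in each of $A_u,B_v,A'_u,B'_v$. Join them in a cycle of length $4\ell$ that visits these four Pods in this order $\ell$ times.

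Put $\mu$ units on each cycle edge of type $A_uB_v$ or $A'_uB'_v$, and $\Delta-\mu$ units on each other cycle edge. Match the unused leaves of $A_u$ with those of $A'_u$, with $\Delta$ units per matched pair. This defines a requirement $L$ of degree $\Delta$. Let $D$ be its aggregate and let $C=C(D)$.

Fix $i=A_u$ and $j=B_v$. Row $i$ of $D$ sums to $m\Delta$. The $D_{ij}=\ell\mu$ units between $i$ and $j$ all lie on one cycle.

**First requirement.** Route $L$ on $C$, and consider the $2\ell\Delta$ demands of this cycle directed from $A_u\cup A'_u$ to $B_v\cup B'_v$. Each spine index carries at most $2\ell\tau$ of them. Call it *saturated* if equality holds. At most $2\ell\sigma\le H/8$ indices are unsaturated.

On a saturated index $h$, every leaf of the cycle sends or receives exactly $\tau$ of these demands. Their numbers on consecutive cycle edges therefore alternate between some integer $z$ and $\tau-z$. So the number $n_h$ of demands from $i$ to $j$ on $h$ is a multiple of $\ell$.

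Since $\sum_hn_h=\ell\mu$, at most $\mu\le H/2$ saturated indices have $n_h>0$. The set $Z=\{h:n_h=0\}$ thus satisfies

$$|Z|\ge\frac{3H}8,\qquad \sum_{h\notin Z}C_{ijh}\ge D_{ij}.$$

**Second requirement.** Since $k\Delta\le D_{ij}$, there is a requirement of degree $\Delta$ with aggregate $D$ in which $k$ leaves of Pod $i$ each have $\Delta$ units to Pod $j$. These leaves send at most $k\tau$ demands through each spine. As $C$ carries this requirement too,

$$\sum_{h\in Z}C_{ijh}\ge k\Delta-k\tau(H-|Z|)=k(\tau|Z|-\sigma)\ge\frac{kK}{4}.$$

**Counting ports.** Each of the $g$ pairs $A_uB_v$, for fixed $u$, has at least $kK/4$ more circuits than units. Every other pair has at least as many circuits as units. Counting the ports of $A_u$ gives $mK\ge m\Delta+gkK/4$. Since $k\ge\sqrt{m/g}/(6\tau)$, we obtain $\sigma/K\ge gk/(4m)\ge\sqrt{g/m}/(24\tau)$. ∎

### B. Many Pods: concentrating the circuits of a leaf

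**Theorem IV.2.** *Suppose that a Pod-centric design of degree $\Delta\le K$ exists, and let $r=\max\{G/(P-1),\ K/\Delta\}$. If $\Delta\ge5\tau(r+3)$, then*

$$\Big(\frac{20K}{\Delta}\Big)^{r/2+1}\ge\frac{m}{7r^2}.$$

*Proof.* Let $P_1=\min\{P,m\Delta+1\}$, so that $r=G/(P_1-1)$. Let $D$ request one unit between every two of $P_1$ Pods. In $C(D)$, these pairs have at most $r$ circuits on average. Call a pair *short* if it has at most $r+1$ circuits. By Markov's inequality, the number $f$ of short pairs is at least $\binom{P_1}2/(r+1)$.

Put $s=\lfloor r/2\rfloor+1$. Divide the circuits of each short pair into two groups of at most $s$, and give one group to each end of its unit. A set of spine indices *covers* an end if it contains the indices of all circuits in that end's group.

Let $u=\lfloor\Delta/(5\tau)\rfloor$, so that $u\ge2s$ and $u\ge\Delta/(10\tau)$. A uniformly random set of $u$ indices covers a given end with probability at least

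$$\Big(\frac{u-s}{H}\Big)^s\ge p:=\Big(\frac{\Delta}{20K}\Big)^s.$$

**Placing the ends.** Repeat the following in each Pod while at least $\Delta/p$ ends of short pairs are unplaced. By averaging, some set of $u$ indices covers at least $\Delta$ of them. Put exactly $\Delta$ covered ends on a new leaf $a$, call $a$ *special*, and denote the set by $U_a$.

A Pod has at most $m\Delta$ ends, so the leaves do not run out, and all remaining ends fit on the other leaves. The result is a requirement of degree $\Delta$ with aggregate $D$.

**Counting links.** There are at most $2f/\Delta$ special leaves. Each special leaf $a$ has $\tau u\le\Delta/5$ duplex links to the spines in $U_a$. Together, these links carry at most $4f/5$ demands.

At least $f-P_1\Delta/p$ short pairs have both ends on special leaves. Every circuit of such a pair belongs to the group of one of its ends. Both demands of the pair must therefore use one of the links just counted. Hence $2(f-P_1\Delta/p)\le4f/5$, and

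$$\frac1p\ge\frac{3f}{5P_1\Delta}\ge\frac{3G}{10\,r(r+1)\Delta}\ge\frac{3m}{10\,r(r+1)}\ge\frac m{7r^2}.$$

Since $s\le r/2+1$, the theorem follows. ∎

This count remains valid if demands may be split among circuits, so fractional routing does not avoid the bound.

### C. Proof of Theorem II.1

**Upper bound.** Corollary III.5 gives $\rho=O(\Psi)$. It remains to show that $\rho-1=O(\sqrt{P/S})$.

Since $P\ge4$ and $H\ge S/(\gamma\tau)$, we have $2/\sqrt H\le\sqrt{\gamma\tau P/S}$. If $\sqrt{\gamma\tau P/S}\le1/112$, the claim follows from Theorem III.2. Otherwise $P/S$ is bounded below by a constant, and we show that $\Psi=O(\sqrt{P/S})$. For $x\le1$ we have $\Psi\le e^2$. For $x>1$ we have $P/S>H/\ln S\ge\ln^2S\ge\Psi^2$.

**Lower bound.** Apply Theorem IV.1 with the largest admissible $g$. It gives

$$\rho-1\ge1-\Delta^*/K=\Omega(\min\{1,\sqrt{P/S}\}),$$

which is $\Omega(\Phi)$ when $\Psi\le60$.

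Suppose now that $\Psi>60$. Then $x>2$, so $G/(P-1)\le\ln S$. Corollary III.5 gives $\rho\le\ln S$. Thus $r=\max\{G/(P-1),\rho\}\le\ln S$ and $\Delta^*\ge K/\ln S$, so Theorem IV.2 applies for large $S$. Taking logarithms,

$$(r+2)\ln(20\rho)\ge2\ln S-O(\ln\ln S). \tag{5}$$

Since $\rho\le\ln S$, this implies

$$r\ge(2-o(1))\frac{\ln S}{\ln\ln S}. \tag{6}$$

If $r=\rho$, then $\rho\ge\Psi$ by (6). Otherwise $r=G/(P-1)$. By (6), both $(\ln S)/r^2$ and $(\ln\ln S)/r$ tend to zero, so (5) gives

$$\ln(20\rho)\ge\frac{2\ln S}{r}-o(1)=2x-o(1).$$

In either case $\rho\ge\Psi/21$, and hence $\rho-1\ge\Psi/42\ge\Phi/42$.

**The leading constant.** Let $P\ge G\ln\ln S/\ln S$. Then $\Psi>60$ for large $S$, and $G/(P-1)\le(1+o(1))\ln S/\ln\ln S$. So (6) forces $r=\rho$, and (6) matches the first bound of Corollary III.5. ∎

## V. Related Work

### A. Topology design for OCS-based clusters

The two paradigms, the term routing polarization and the underlying model are due to Han et al. [1]. Jupiter Evolving [2] and Gemini [3] optimize topologies for Pod-level traffic. Cross Wiring [4] and the analysis of Zhao, Cao and Wang [10] ask which logical topologies a physical wiring can realize. We ask which logical topology to request when the leaves behind the demand are unknown, and we know of no earlier matching bounds for that question.

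### B. Routing with few candidate paths

The closest theoretical work is that of Zuzic, Haeupler and Roeyskoe [11]. They show that $\alpha$ sampled paths per pair give congestion within $n^{O(1/\alpha)}$ times polylogarithmic factors of the optimum, for $\{0,1\}$-demands in an $n$-vertex graph. They also prove a lower bound of the form $n^{\Omega(1/\alpha)}$.

Section III-B follows their principle of sampling a few candidates and choosing among them after the demand is known. In our problem, however, each candidate occupies a port, the endpoint leaves are unknown, and the final paths must be disjoint. For this specific network we obtain the exact exponent, without logarithmic losses.

Property (b) is a standard kind of random expansion, related to that used in limited-depth switching networks [12]. The averaging step in Theorem IV.2 is of the kind used in lower bounds for dispersers [13].

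### C. Balanced edge colorings

De Werra's theorem [14] balances a coloring of a bipartite multigraph at every vertex and on every set of parallel edges. Fair representation of arbitrary edge classes by one matching is studied in [15]. Splitting along Euler trails is classical [16], and breaking alternating paths into short pieces to control side constraints appears in [17], [18]. Theorem III.1 combines these techniques with the rounding of [6], [7]. Its windows grow geometrically with the degree, which keeps both the deletions and the class errors summable over all rounds.

## VI. Discussion

**Scope.** The results concern worst-case requirements and direct paths through one circuit. They do not cover forwarding through intermediate leaves or Pods. The constants are large, so the theorems describe scaling and do not predict throughput at a particular radix. A change of requirement that preserves the aggregate leaves the circuits untouched, but it may reroute existing demands in the electrical layer.

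**Open questions.** We have not determined the dependence on a growing $\tau$. For small $P$, the bounds of Theorems III.2 and IV.1 differ by a factor of order $\sqrt\tau$. The constant price in the range $S\le P\le G/\ln S$ is also undetermined. Finally, the lists in Section III-B succeed with high probability, but we give no explicit construction or efficient test for them.

## VII. Conclusion

For fixed $\tau$ and large radices in the range of Theorem II.1, we have determined up to constant factors how much a cluster loses by choosing its circuits from Pod-level demand alone. With $o(S)$ Pods, spare circuits remove routing polarization at almost full load. With $\Omega(S)$ Pods, every Pod-centric design loses a constant fraction of capacity. In the largest clusters, leaf-level information is worth a factor of $(2+o(1))\ln S/\ln\ln S$ when $\tau=2$.

## References

[1] X. Han et al., "Leaf-centric logical topology design for OCS-based GPU clusters," arXiv:2603.28168, 2026.

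[2] L. Poutievski et al., "Jupiter evolving: Transforming Google's datacenter network via optical circuit switches and software-defined networking," *ACM SIGCOMM*, 2022.

[3] M. Zhang et al., "Gemini: Practical reconfigurable datacenter networks with topology and traffic engineering," arXiv:2110.08374, 2021.

[4] X. Han et al., "On the design of physical topology in OCS-based clusters," arXiv:2411.01503.

[5] J. Petersen, "Die Theorie der regulären graphs," *Acta Math.*, vol. 15, 1891.

[6] J. Beck and T. Fiala, "'Integer-making' theorems," *Discrete Appl. Math.*, vol. 3, 1981.

[7] R. M. Karp, F. T. Leighton, R. L. Rivest, C. D. Thompson, U. V. Vazirani and V. V. Vazirani, "Global wire routing in two-dimensional arrays," *Algorithmica*, vol. 2, 1987.

[8] P. E. Haxell, "A condition for matchability in hypergraphs," *Graphs Combin.*, vol. 11, 1995.

[9] C. Annamalai, "Finding perfect matchings in bipartite hypergraphs," *SODA*, 2016; arXiv:1509.07007.

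[10] S. Zhao, P. Cao and X. Wang, "Understanding the performance guarantee of physical topology design for optical circuit switched data centers," *Proc. ACM Meas. Anal. Comput. Syst.*, vol. 5, 2021.

[11] G. Zuzic, B. Haeupler and A. Roeyskoe, "Sparse semi-oblivious routing: Few random paths suffice," *PODC*, 2023; arXiv:2301.06647.

[12] N. Pippenger and A. C.-C. Yao, "Rearrangeable networks with limited depth," *SIAM J. Algebraic Discrete Methods*, vol. 3, 1982.

[13] J. Radhakrishnan and A. Ta-Shma, "Bounds for dispersers, extractors, and depth-two superconcentrators," *SIAM J. Discrete Math.*, vol. 13, 2000.

[14] D. de Werra, "Balanced schedules," *INFOR*, vol. 9, 1971.

[15] R. Aharoni, N. Alon, E. Berger, M. Chudnovsky, D. Kotlar, M. Loebl and R. Ziv, "Fair representation by independent sets," in *A Journey Through Discrete Mathematics*, Springer, 2017.

[16] H. N. Gabow, "Using Euler partitions to edge color bipartite multigraphs," *Int. J. Comput. Inf. Sci.*, vol. 5, 1976.

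[17] S. Arora, A. Frieze and H. Kaplan, "A new rounding procedure for the assignment problem with applications to dense graph arrangement problems," *Math. Program.*, vol. 92, 2002.

[18] C. Chekuri, J. Vondrák and R. Zenklusen, "Multi-budgeted matchings and matroid intersection via dependent rounding," *SODA*, 2011.
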